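\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}
\begin{document}

\title{Rank thresholds for linear complementarity problems of corrected $M$-matrices and $k$-fold $B$-Nekrasov matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear complementarity problems whose matrix is given as $M=B+C$, where $B$ is a nonsingular $M$-matrix of order $n$ and $C$ has low rank. $B$-Nekrasov matrices have this form with $C\ge0$ of rank at most one. Suppose that $\rank C\le2$ and that $M$ is an $R_0$-matrix of nonzero degree, as is the case when $M$ is a $P$-matrix or $C\ge0$. We show that a solution can then be found in strongly polynomial time, although there may be $2^{n-2}$ isolated solutions. For $C\ge0$ of rank three, finding a solution is PPAD-complete. Error estimation becomes hard one rank earlier: for $C\ge0$ of rank two, it is coNP-complete to decide whether the Chen--Xiang error constant is finite, and NP-hard to estimate the distance to the solution set within a factor $2^{n^c}$, for any fixed $c$.
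\end{abstract}

\section{Introduction}

Given $M=[m_{ij}]\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(M,q)$ asks for a vector $x$ with
\begin{equation}\label{lcp}
x\ge0,\qquad Mx+q\ge0,\qquad x^T(Mx+q)=0.
\end{equation}
It models equilibria of games, contact problems and obstacle problems \cite{BP,CPS}. We write SOL$(M,q)$ for its solution set, $N=\{1,\dots,n\}$ with $n\ge2$, and $e=[1,\dots,1]^T$.

Problem (\ref{lcp}) is uniquely solvable for all $q$ exactly when $M$ is a $P$-matrix, that is, when every principal minor of $M$ is positive \cite{CPS}. Chen and Xiang \cite{CX} proved that the solution $x^*$ then satisfies, for every $x\in\mathbb R^n$,
\begin{equation}\label{cx}
\|x-x^*\|_\infty\le\kappa(M)\|r(x)\|_\infty,\qquad
\kappa(M)=\max_{d\in[0,1]^n}\|(I-D+DM)^{-1}\|_\infty,
\end{equation}
where $D=\diag(d_i)$ and $r(x)=\min\{x,Mx+q\}$ componentwise. If $M$ is not a $P$-matrix, then some $I-D+DM$ is singular, and we put $\kappa(M)=\infty$. Bounds for $\kappa(M)$ have been obtained for $B$-matrices \cite{GP1}, $MB$-matrices \cite{CLWV} and $B$-Nekrasov matrices \cite{GP2,LDL,DLBD}. All of them start from a splitting
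\begin{equation}\label{split}
M=B+C,\qquad B\text{ a nonsingular $M$-matrix},
\end{equation}
in which the correction $C$ is nonnegative of rank at most one. The same splitting describes network games with local complementarities and one global substitution effect \cite{BCZ}.

The classical polynomial algorithms also cover this case. Such algorithms are known for $Z$-matrices \cite{Ch,FFGL}, for matrices with an $n$-step vector and their extensions \cite{PC,ACP,PH}, and for Hessenberg $P$-matrices \cite{GS}. For general $P$-matrices, the running time bounds of interior point methods depend on the handicap, which can be exponentially large \cite{ENV,MVV}. Rank thresholds have been studied for bimatrix games $(A_1,A_2)$: an equilibrium can be found in polynomial time when $A_1+A_2$ has rank one \cite{AGMS}, while rank three is PPAD-hard \cite{Me}.

In this paper we ask how large the rank of $C$ in (\ref{split}) may be before it becomes hard to estimate errors or to find solutions. The splitting is always part of the input. In Section 2 we solve LCP$(M,q)$ in $O(n^4\log n)$ operations when $\rank C\le2$ and $M$ is an $R_0$-matrix of nonzero degree. No sign condition on $C$ is needed, so every $P$-matrix with such a splitting is covered. We also give an a posteriori error bound for rank two, valid whenever a test of cost $O(n^3)$ succeeds. In Section 3 we apply the $B$-Nekrasov splitting separately to $k$ groups of columns. For $k=2$ a solution is found by Section 2, but estimating the error of a given point is NP-hard. For $k=3$ finding a solution is PPAD-complete. The case of $P$-matrices with $\rank C\ge3$ is not settled here.

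\section{Linear complementarity problems of $M$-matrices with corrections of rank two}

Recall that $B$ is a nonsingular $M$-matrix if its off-diagonal entries are nonpositive and $B^{-1}\ge0$. Such a matrix is a $P$-matrix, and its principal submatrices $B_{SS}$, $S\subseteq N$, are again nonsingular $M$-matrices \cite{BP}. Nonnegative corrections of rank one are handled by the following result of Pang and Chandrasekaran.

\begin{theorem}[{\cite{PC}, \cite[Section 4.8]{CPS}}]\label{pc}
Let $M$ be a $P$-matrix, and let a vector $d>0$ be given such that $M_{SS}^{-1}d_S>0$ for all nonempty $S\subseteq N$. Then LCP$(M,q)$ can be solved with $O(n)$ pivots.
\end{theorem}

Indeed, let $M=B+uv^T$ with $u,v\ge0$. Moving a small multiple of $ev^T$ from $B$ to the correction, we may assume that $u>0$. Then $d=u$ works, because $M_{SS}^{-1}u_S=B_{SS}^{-1}u_S/(1+v_S^TB_{SS}^{-1}u_S)$.

For rank two, such a vector need not exist even when $M$ is a $P$-matrix (Example \ref{ex1}). One can regard LCP$(M,q)$ as a problem for $B$ with two parameters, but that problem can have exponentially many linear pieces (Example \ref{ex3}). Our starting point is that any \emph{line} in the parameter plane passes through only $O(n)$ pieces. Winding numbers can therefore be computed exactly, and they can steer a search in the plane. Subdivision guided by the topological degree is classical \cite{Ke,HPV}, and we combine it with the parametric search of Megiddo \cite{Meg,NPT}. We need four lemmas.

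Throughout this section $B$ is a nonsingular $M$-matrix, and $\xi(p)$ denotes the solution of LCP$(B,p)$. For $S\subseteq N$, let $\xi^S(p)$ be the vector which equals $-B_{SS}^{-1}p_S$ on $S$ and vanishes elsewhere, and put
\[ w^S(p)=B\xi^S(p)+p. \]
Both vectors are linear in $p$, and $w^S(p)$ vanishes on $S$. We call $S$ \emph{admissible} for $p$ if $S\subseteq\supp\xi(p)$ and $\xi^S(p)\ge0$. The empty set is always admissible. The first lemma restates results of Cottle and Veinott \cite{CV} and Chandrasekaran \cite{Ch} in the form that we need.

\begin{lemma}\label{lem1}
\emph{(a)} We have $\xi_i(p)=\max_{S\subseteq N}\xi_i^S(p)$. Thus each $\xi_i$ is continuous, convex and positively homogeneous.

\emph{(b)} Let $S$ be admissible for $p$, and let $J\subseteq\{i:w_i^S(p)<0\}$. Then $S\cup J$ is admissible for $p$. If $w^S(p)\ge0$, then $\xi(p)=\xi^S(p)$ and $S=\supp\xi(p)$.
\end{lemma}

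\begin{proof}
We omit the argument $p$. Since $\xi\ge0$, $B\xi+p\ge0$ and $b_{ij}\le0$ for $i\ne j$, we have $B_{SS}\xi_S\ge-p_S$. Hence $\xi\ge\xi^S$ for every $S$. Equality holds for $S=\supp\xi$, which proves (a).

Let $w_i^S<0$, so that $i\notin S$. If $\xi_i=0$, then
\[ 0\le p_i+\sum_{j\ne i}b_{ij}\xi_j\le p_i+\sum_{j\ne i}b_{ij}\xi_j^S=w_i^S, \]
a contradiction. Thus $T=S\cup J\subseteq\supp\xi$. Moreover $B_{TT}(\xi^T-\xi^S)_T=-(w^S)_T\ge0$, so $\xi^T\ge\xi^S\ge0$. Finally, if $w^S\ge0$, then $\xi^S$ solves LCP$(B,p)$, and $\supp\xi\subseteq S\subseteq\supp\xi$.
\end{proof}

\begin{lemma}\label{lem2}
Let $p(s)=p^0+sp^1$ with arbitrary $p^0,p^1\in\mathbb R^n$. On $[0,1]$ the map $s\mapsto\xi(p(s))$ is piecewise affine with at most $2n+1$ pieces. All pieces can be computed in $O(n^3)$ operations, without any nondegeneracy assumption.
\end{lemma}

\begin{proof}
The function $\xi_i(p(s))$ is nonnegative and convex. So its zero set $Z_i\subseteq[0,1]$ is a closed interval, possibly empty. We first find $\supp\xi(p(0))$ by at most $n$ applications of Lemma \ref{lem1}(b), inserting one index at a time.

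Suppose that $s_0<1$ and that $S=\supp\xi(p(s_0))$ is known. For small $h>0$ the vector $\xi^S(p(s_0+h))$ is positive on $S$. By Lemma \ref{lem1}(a), $S$ is then admissible for $p(s_0+h)$. As long as some $w_i^S(p(s_0+h))$ is negative for all small $h>0$, insert $i$ into $S$. This sign is read from the value and the slope at $s_0$. By Lemma \ref{lem1}(b) we end with a set $T$ which is the support of $\xi(p(s_0+h))$ for all small $h>0$.

A ratio test gives the largest $s_1\in(s_0,1]$ such that $\xi^T(p(s))\ge0$ and $w^T(p(s))\ge0$ on $[s_0,s_1]$. On this interval $\xi=\xi^T$. The support equals $T$ throughout $(s_0,s_1)$, because a nonnegative affine function with an interior zero vanishes identically. Delete from $T$ the indices with $\xi_i^T(p(s_1))=0$. This gives $\supp\xi(p(s_1))$, and we continue from $s_1$.

An index $i$ is inserted at $s_0$ only if $s_0=\max Z_i$, and is deleted at $s_1$ only if $s_1=\min Z_i$. So there are at most $2n$ insertions and deletions after the initial step. By the maximality of $s_1$, at least one of them occurs at each breakpoint $s_1<1$. Hence there are at most $2n+1$ pieces. Each update of $B_{SS}^{-1}$, with the accompanying tests, costs $O(n^2)$ operations.
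\end{proof}

Now let $M=B+UV^T$ with $U,V\in\mathbb R^{n\times2}$. On the square $Q=\{t\in\mathbb R^2:|t_1|+|t_2|\le1\}$ define
\begin{equation}\label{f}
\tau(t)=1-|t_1|-|t_2|,\qquad p(t)=\tau(t)q+Ut,\qquad f(t)=t-V^T\xi(p(t)).
\end{equation}
The coordinate axes divide $Q$ into four triangles, and $p(t)$ is affine on each of them. We also use
\begin{equation}\label{phi}
\Phi(t)=t-V^T\xi(q+Ut),\qquad t\in\mathbb R^2.
\end{equation}
By homogeneity, $f(t)=\tau(t)\Phi(t/\tau(t))$ in the interior of $Q$. Thus $f$ is a version of $\Phi$ on a compact domain.

Let $R$ be a convex polygon and let $g:R\to\mathbb R^2$ be continuous with no zero on $\partial R$. We write $\omega(g,R)$ for the winding number about the origin of $g$ along the positively oriented boundary. We use its standard properties. It is additive when $R$ is divided along segments free of zeros, and it vanishes if $g$ has no zero in $R$. If there are finitely many zeros, it is the sum of their indices. If $g(\partial R)$ is given as a closed polygonal line, then $\omega(g,R)$ is found in linear time by counting signed crossings with a ray.

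The matrix $M$ is an $R_0$-matrix if SOL$(M,0)=\{0\}$. Call $q$ \emph{regular} if every $x\in\mathrm{SOL}(M,q)$ satisfies $x+Mx+q>0$ and $\det M_{SS}\ne0$, where $S=\supp x$ and the empty determinant is $1$. Every $q$ which is not in the span of any $n-1$ columns of $[I,-M]$ is regular. The \emph{degree} of an $R_0$-matrix is
\begin{equation}\label{deg}
\deg M=\sum_{x\in\mathrm{SOL}(M,q)}\sgn\det M_{SS},\qquad S=\supp x,
\end{equation}
which is the same for all regular $q$; see \cite[Chapter 6]{CPS}.

\begin{lemma}\label{lem3}
\emph{(a)} The map $x\mapsto V^Tx$ is a bijection from $\mathrm{SOL}(M,q)$ onto the zeros of $\Phi$, with inverse $t\mapsto\xi(q+Ut)$. In particular, a zero $t$ of $f$ in the interior of $Q$ gives the solution $\xi(p(t))/\tau(t)$.

\emph{(b)} $M$ is an $R_0$-matrix if and only if $f$ has no zero on $\partial Q$. In that case $\omega(f,Q)=\deg M$.
\end{lemma}

\begin{proof}
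Since $Mx+q=Bx+(q+UV^Tx)$, a vector $x$ solves LCP$(M,q)$ if and only if $x=\xi(q+UV^Tx)$. This gives (a).

On $\partial Q$ we have $f(t)=t-V^T\xi(Ut)$. The first claim of (b) follows from (a) with $q=0$ and from homogeneity. The restriction of $f$ to $\partial Q$ does not depend on $q$, so for the second claim we may take $q$ regular. Each support then belongs to at most one solution, and $\Phi$ has finitely many zeros. Let $x$ be a solution with support $S$. Since $x+Mx+q>0$, we have $\xi(q+Ut)=\xi^S(q+Ut)$ for $t$ near $V^Tx$. There $\Phi$ is affine, with determinant
\[ \det\bigl(I+V_S^TB_{SS}^{-1}U_S\bigr)=\frac{\det M_{SS}}{\det B_{SS}}, \]
where $U_S,V_S$ consist of the rows in $S$. So this zero has index $\sgn\det M_{SS}$. The map $t\mapsto t/\tau(t)$ is an orientation preserving homeomorphism from the interior of $Q$ onto $\mathbb R^2$, and $\tau>0$ there. Hence the corresponding zeros of $f$ have the same indices, and their sum is (\ref{deg}).
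\end{proof}

Call a convex polygon $R$ \emph{active} if it has nonempty interior, lies in one of the four triangles of $Q$, has no zero of $f$ on its boundary, and satisfies $\omega(f,R)\ne0$. With $R$ we store, in cyclic order, its vertices, the breakpoints of $f$ on its edges, and the values of $f$ at these points.

A \emph{cut} of an active polygon $R$ by a line $\ell$ is the following operation. If $\ell$ misses the interior of $R$, keep $R$. Otherwise compute $f$ on the chord $\ell\cap R$ by Lemma \ref{lem2}. If $f$ has a zero on the chord, return this zero. If not, compute the winding numbers of the two parts of $R$. Their sum is $\omega(f,R)\ne0$, so one of the parts is active, and we replace $R$ by it.

\begin{lemma}\label{lem4}
Let $R$ be active, and let at most $n$ affine functions on $\mathbb R^2$ be given. With $O(\log n)$ cuts and $O(n^2\log n)$ further operations, one obtains either a zero of $f$, or an active polygon $R'\subseteq R$ such that each of the functions has constant sign ($+$, $0$ or $-$) in the interior of $R'$.
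\end{lemma}

\begin{proof}
Consider the distinct zero lines of the nonconstant functions. Sort the first coordinates of their pairwise intersection points, together with those of the vertical lines among them. Cut by the vertical line at the median value. Unless a zero is returned, the polygon now lies on one side of this line. Discard the median and all values on the other side, and repeat.

After $O(\log n)$ cuts, the interior of the polygon lies in an open vertical strip which contains none of the intersection points and none of the vertical zero lines. In this strip the other zero lines are ordered from bottom to top. A second binary search, cutting by these lines, takes $O(\log n)$ cuts. After it no zero line meets the interior of the polygon.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main1}
Let a nonsingular $M$-matrix $B$, matrices $U,V\in\mathbb R^{n\times2}$ and a vector $q\in\mathbb R^n$ be given, and let $M=B+UV^T$.

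\emph{(a)} In $O(n^3)$ arithmetic operations and comparisons one can decide whether $M$ is an $R_0$-matrix and, if it is, compute $\deg M$.

\emph{(b)} If $M$ is an $R_0$-matrix and $\deg M\ne0$, then an exact solution of LCP$(M,q)$ can be found in $O(n^4\log n)$ arithmetic operations and comparisons.

For rational data both algorithms are strongly polynomial.
\end{theorem}

\begin{proof}
Use Lemma \ref{lem2} to compute $f$ on the eight segments which bound the four triangles of $Q$. Part (a) follows from Lemma \ref{lem3}(b).

Under the assumptions of (b), every zero of $f$ lies in the interior of $Q$ and gives a solution by Lemma \ref{lem3}(a). So we stop as soon as a zero is met. If there is none on the eight segments, then the winding numbers of the four triangles add up to $\deg M$, and one triangle $R$ is active. Put $S=\emptyset$. We maintain the invariant
\begin{equation}\label{inv}
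R\text{ is active, and $S$ is admissible for $p(t)$ for all $t$ in the interior of }R.
\end{equation}
One round consists of two steps.

\emph{Step 1.} Apply Lemma \ref{lem4} to the functions $t\mapsto w_i^S(p(t))$, $i\notin S$, which are affine on the initial triangle, and replace $R$ by $R'$. Let $J$ be the set of indices whose function is negative in the interior of the new $R$.

\emph{Step 2.} If $J\ne\emptyset$, replace $S$ by $S\cup J$ and start a new round. By Lemma \ref{lem1}(b), (\ref{inv}) still holds.

The set $S$ grows in each round with $J\ne\emptyset$. So within $n+1$ rounds we meet a zero or reach $J=\emptyset$. In the latter case Lemma \ref{lem1}(b) and continuity give
\[ f(t)=t-V^T\xi^S(p(t))\qquad\text{for all }t\in R. \]
Thus $f$ is affine on $R$, and it has a zero in $R$ because $\omega(f,R)\ne0$. Its linear part is nonsingular, since otherwise $f(\partial R)$ would be a segment or a point missing the origin, and the winding number would vanish. The zero is therefore found by solving a $2\times2$ linear system.

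There are $O(n\log n)$ cuts in total. Each adds $O(n)$ stored points, so at most $O(n^2\log n)$ points are ever stored. A cut therefore costs $O(n^3)$ operations, including the winding numbers. Forming the functions in Step 1 costs $O(n^3)$ operations per round. The total is $O(n^4\log n)$.

It remains to bound the size of the numbers for rational data. Every line that occurs is a side of one of the four triangles, or the zero line of some $\xi_i^S(p(t))$ or $w_i^S(p(t))$, or a vertical line through the intersection of two such lines. By Cramer's rule, all these lines have coefficients of polynomial encoding length, independently of the round in which they occur. Every stored point is the intersection of two of them and can be computed directly from these two. The value of $f$ at such a point is $t-V^T\xi^S(p(t))$ for a known $S$. If the inverses $B_{SS}^{-1}$ are maintained by fraction-free pivoting \cite{Ed}, all numbers therefore have polynomial encoding length.
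\end{proof}

\begin{corollary}\label{cor1}
Let $M=B+C$, where a nonsingular $M$-matrix $B$ and a matrix $C$ of rank at most two are given. If $M$ is a $P$-matrix, or if $C\ge0$, then LCP$(M,q)$ has a solution for every $q$, and one can be found in strongly polynomial time.
\end{corollary}

\begin{proof}
A factorization $C=UV^T$ is found by elimination. For a $P$-matrix $A$ and $x\ne0$ there is an index $i$ with $x_i(Ax)_i>0$ \cite{CPS}. Apply this to $A=M$ in the first case and to $A=B$ in the second. In both cases, every nonzero $x\ge0$ has $x_i(Mx)_i>0$ for some $i$. Hence SOL$(M,q)=\{0\}$ for all $q\ge0$. Taking $q=0$ shows that $M$ is an $R_0$-matrix. Taking $q=e$ in (\ref{deg}) gives $\deg M=1$.
\end{proof}

A single winding number is enough to certify an approximate solution. The resulting bound involves $\kappa(B)$ in place of $\kappa(M)$, and it does not require $M$ to be a $P$-matrix.

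\begin{theorem}\label{main2}
Let $M=B+UV^T$ with $B$ a nonsingular $M$-matrix and $U,V\in\mathbb R^{n\times2}$. For $x\in\mathbb R^n$ and $\rho>0$, let $K=\{t:\|t-V^Tx\|_\infty\le\rho\}$. The condition
\begin{equation}\label{test}
\Phi\text{ has no zero on }\partial K\quad\text{and}\quad\omega(\Phi,K)\ne0
\end{equation}
can be tested in $O(n^3)$ operations. If it holds, then LCP$(M,q)$ has a solution $x^*$ with
\begin{equation}\label{bound}
\|x-x^*\|_\infty\le\kappa(B)\bigl(\|r(x)\|_\infty+\rho\|U\|_\infty\bigr).
\end{equation}
If $M$ is a $P$-matrix and $x^*$ is the solution, then \emph{(\ref{test})} holds if and only if $\|V^T(x-x^*)\|_\infty<\rho$.
\end{theorem}

\begin{proof}
The test consists of four applications of Lemma \ref{lem2}. If (\ref{test}) holds, then $\Phi$ has a zero $t^*\in K$, and $x^*=\xi(q+Ut^*)$ solves LCP$(M,q)$. The residual of $x$ for LCP$(B,q+Ut^*)$ is
\[ \min\{x,\;Mx+q+U(t^*-V^Tx)\}. \]
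It differs from $r(x)$ by at most $\rho\|U\|_\infty$ in each component. Now (\ref{cx}), applied to $B$, gives (\ref{bound}).

If $M$ is a $P$-matrix, then $V^Tx^*$ is the only zero of $\Phi$. By Lemma \ref{lem3} its index is $\deg M=1$. So (\ref{test}) holds exactly when this zero is in the interior of $K$.
\end{proof}

\begin{example}\label{ex1}
Let $n\ge3$ be odd, let $L$ have ones in the positions $(i+1,i)$ and zeros elsewhere, and consider
\[ M=I+3L+3e_1e_n^T-\theta ee^T,\qquad\theta>0\text{ small}. \]
For $\theta=0$ the proper principal minors equal $1$ and the determinant is $1+3^n$. So $M$ is a $P$-matrix, and it has no zero entry.

For $S=\{i,i+1\}$, with indices modulo $n$, the condition of Theorem \ref{pc} forces $(1-\theta)d_{i+1}>(3-\theta)d_i$. No $d>0$ satisfies this for all $i$. Also, $M$ has the eigenvalues $1+3\zeta$ with $\zeta^n=1$, $\zeta\ne1$, and some of them have negative real part. Thus $M$ is not an $H$-matrix, and no positive diagonal scaling makes it positive semidefinite.

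Put $u_i=(6n)^i/(2n)$, $v_i=(6n)^{-i}$, $C=3e_1e_n^T+uv^T$ and $B=M-C$. For $\theta=0$ and $W=\diag((6n)^i)$,
\[ W^{-1}BW=I+\frac1{2n}(L-ee^T). \]
This is a $Z$-matrix with positive row sums. So $B$ is a nonsingular $M$-matrix for small $\theta\ge0$, and Corollary \ref{cor1} applies.
\end{example}

\section{Linear complementarity problems of $k$-fold $B$-Nekrasov matrices}

A matrix $A=[a_{ij}]$ is a Nekrasov matrix if $|a_{ii}|>h_i(A)$ for all $i\in N$, where
\[ h_i(A)=\sum_{j<i}\frac{|a_{ij}|}{|a_{jj}|}h_j(A)+\sum_{j>i}|a_{ij}|. \]
Strictly diagonally dominant matrices are Nekrasov matrices, and Nekrasov matrices are nonsingular $H$-matrices. Given a partition $N=N_1\cup\dots\cup N_k$, put
\begin{equation}\label{dec}
r_{il}^+=\max\{0,m_{ij}\mid j\in N_l,\ j\ne i\},\qquad c_{ij}=r_{il}^+\ \ (j\in N_l),\qquad B^+=[b_{ij}]=M-C.
\end{equation}
We call $M$ a \emph{$k$-fold $B$-Nekrasov matrix} for this partition if $B^+$ is a Nekrasov matrix with positive diagonal entries. Since $B^+$ is a $Z$-matrix, it is then a nonsingular $M$-matrix, while $C\ge0$ and $\rank C\le k$. The condition can be checked in $O(n^2)$ operations, and the partition is always part of the input. For $k=1$ these are the $B$-Nekrasov matrices of Garc\'ia-Esnaola and Pe\~na \cite{GP2}, for which Li, Dai and Li proved the following bounds.

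\begin{theorem}[{\cite[Theorems 2 and 4]{LDL}}]\label{ldl}
Let $A$ be a real Nekrasov matrix with positive diagonal entries. Then
\[ \kappa(A)\le\beta(A):=\max_{i\in N}\frac{\eta_i(A)}{\min\{a_{ii}-h_i(A),1\}},\qquad
\eta_i(A)=1+\sum_{j<i}\frac{|a_{ij}|}{\min\{a_{jj},1\}}\eta_j(A). \]
If $M$ is a $B$-Nekrasov matrix, then $\kappa(M)\le(n-1)\beta(B^+)$.
\end{theorem}

For $k=2$, Corollary \ref{cor1} solves LCP$(M,q)$ in strongly polynomial time, and (\ref{bound}) holds with $\beta(B^+)$ in place of $\kappa(B)$ whenever the test (\ref{test}) succeeds. We next show that Theorem \ref{ldl} has no counterpart for $k=2$ and that, unless every problem in PPAD is solvable in polynomial time, Corollary \ref{cor1} has none for $k=3$. From now on all data are rational and written in binary.

The first lemma shows that one group of columns can absorb a triangular matrix with arbitrary signs.

\begin{lemma}\label{lem5}
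Let $0\le\nu<n$, and let $A$ satisfy
\begin{equation}\label{form}
a_{ii}=1,\qquad a_{ij}=0\ \ (i<j\le n-\nu),\qquad a_{ij}\ge0\ \ (i<j).
\end{equation}
Let $\alpha\ge\max_{i,j}|a_{ij}|$, $0<\varepsilon\le1/(4n\alpha)$ and $\Delta=\diag(1,\varepsilon,\dots,\varepsilon^{n-1})$. Then $M=\Delta A\Delta^{-1}$ is a $(\nu+1)$-fold $B$-Nekrasov matrix for the partition into $N_1=\{1,\dots,n-\nu\}$ and $\nu$ singletons, and $B^+$ is strictly diagonally dominant. Moreover, $M$ and $A$ have the same principal minors, and $\mathrm{SOL}(M,\Delta q)=\Delta\,\mathrm{SOL}(A,q)$.
\end{lemma}

\begin{proof}
Put $\gamma=1/(4n)$. Since $m_{ij}=\varepsilon^{i-j}a_{ij}$, we have $|m_{ij}|\le\gamma$ for $i>j$. Hence $0\le r_{i1}^+\le\gamma$ for all $i$. For $j\in N_1$ this gives $b_{jj}\ge1-\gamma$ and $|b_{ij}|\le2\gamma$, $i\ne j$. For $j\notin N_1$ we have $b_{jj}=1$ and $b_{ij}=\min\{m_{ij},0\}\in[-\gamma,0]$, $i\ne j$, because the entries above the diagonal are nonnegative. Therefore
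\[ b_{ii}-\sum_{j\ne i}|b_{ij}|\ge1-(2n-1)\gamma>\tfrac12. \]
The last two claims hold for every positive diagonal similarity.
\end{proof}

A \emph{linear circuit} is a circuit with rational constants whose gates are addition, maximum, and multiplication by a rational constant. It can also compute minima and absolute values. Finding an exact fixed point of a map $F:[0,1]^\nu\to[0,1]^\nu$ given by a linear circuit is in PPAD, even if $\nu$ is part of the input \cite{EY}. It is PPAD-hard for $\nu=2$ \cite[Theorem 14]{Me}. The next lemma follows Mehta's encoding of such circuits by triangular complementarity conditions \cite{Me}. We arrange the feedback so that its entries are nonnegative. Write $a_+=\max\{a,0\}$.

\begin{lemma}\label{lem6}
Let $F:[0,1]^\nu\to[0,1]^\nu$ be given by a linear circuit with $\mu$ maximum gates. In polynomial time one can construct a matrix $A$ of order $n=\mu+2\nu$ satisfying \emph{(\ref{form})}, and a vector $q$, such that $y\mapsto(y_1,\dots,y_\nu)$ is a bijection from $\mathrm{SOL}(A,q)$ onto the fixed points of $F$.
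\end{lemma}

\begin{proof}
Let $y_1,\dots,y_\nu$ be the inputs. Go through the maximum gates in the order of evaluation, write $\max\{a,b\}=b+(a-b)_+$, and introduce a variable for each positive part. This gives equations
\begin{equation}\label{gates}
y_i=\bigl(\ell_i(y_1,\dots,y_{i-1})\bigr)_+,\qquad\nu<i\le n-\nu,
\end{equation}
with affine $\ell_i$. The outputs become affine functions $g_1,\dots,g_\nu$ of $y_1,\dots,y_{n-\nu}$. All coefficients have polynomial encoding length, since only multiplications by constants occur. Add the equations
\begin{equation}\label{close}
y_{n-\nu+l}=(1-g_l)_+,\qquad y_l=(1-y_{n-\nu+l})_+,\qquad l=1,\dots,\nu.
\end{equation}
An equation $y_i=a_+$ is equivalent to $\min\{y_i,y_i-a\}=0$. So (\ref{gates}) and (\ref{close}) form an LCP$(A,q)$ with unit diagonal. The only nonzero entries above the diagonal are $a_{l,n-\nu+l}=1$.

In a solution, (\ref{close}) forces $y_1,\dots,y_\nu\in[0,1]$. Then (\ref{gates}) gives $g_l=F_l(y_1,\dots,y_\nu)\in[0,1]$, and (\ref{close}) gives $y_l=g_l$. Conversely, a fixed point extends to a solution in exactly one way.
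\end{proof}

\begin{theorem}\label{main3}
Given a nonsingular $M$-matrix $B$, a matrix $C\ge0$ and a vector $q$, the problem of finding a solution of LCP$(B+C,q)$ is in PPAD. It is PPAD-hard when $\rank C\le3$. Hardness holds even for $3$-fold $B$-Nekrasov matrices with $B^+$ strictly diagonally dominant and $|N_2|=|N_3|=1$.
\end{theorem}

\begin{proof}
For hardness, apply Lemma \ref{lem6} and then Lemma \ref{lem5}, with $\nu=2$, $\alpha=\max|a_{ij}|$ and $\varepsilon=1/(4n\alpha)$. The resulting LCP$(M,\Delta q)$ has polynomial encoding length. Each of its solutions $x$ gives the fixed point $(x_1,x_2/\varepsilon)$ of $F$.

For membership, let $M=B+C$ and $u=B^{-1}(|q|+e)>0$. The map
\[ G(x)=\min\{u,(x-Mx-q)_+\} \]
sends the box $[0,u]$ into itself. After rescaling the box to the unit cube, it is given by a linear circuit. If $x\in[0,u]$ and $x_i=u_i$, then
\[ (Mx+q)_i\ge(Bx+q)_i\ge(Bu+q)_i\ge1, \]
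so $G_i(x)<u_i$. Every fixed point of $G$ therefore satisfies $x<u$ and $x=(x-Mx-q)_+$, which is (\ref{lcp}).
\end{proof}

The last theorem concerns rank two. Parts (a) and (b) show that estimating errors is hard on a class where a solution is easy to find. Part (c) shows that, unless P${}={}$NP, the assumption on $M$ in Theorem \ref{main1}(b) cannot simply be dropped. Part (a) refines the theorem of Coxson \cite{Cox} for general matrices, and its use of maximum cuts goes back to Poljak and Rohn \cite{PR}.

\begin{theorem}\label{main4}
\emph{(a)} It is coNP-complete to decide whether a $2$-fold $B$-Nekrasov matrix $M$ is a $P$-matrix, that is, whether $\kappa(M)<\infty$.

\emph{(b)} Fix an integer $c\ge1$. Given a $2$-fold $B$-Nekrasov matrix $M$ and vectors $q,x$, it is NP-hard to compute a number $E$ with
\[ \dist_\infty(x,\mathrm{SOL}(M,q))\le E\le2^{n^c}\dist_\infty(x,\mathrm{SOL}(M,q)). \]
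This holds even for $x=0$.

\emph{(c)} Given a nonsingular $M$-matrix $B$, a matrix $C$ of rank at most two with arbitrary signs, and $q$, it is NP-complete to decide whether LCP$(B+C,q)$ has a solution.
\end{theorem}

\begin{proof}
(a) A nonpositive principal minor certifies a negative answer. For hardness, let $\Lambda$ be the Laplacian of a graph on $m$ vertices, and let $\sigma\ge1$ be an integer. Deciding whether some cut has at least $\sigma$ edges is NP-complete \cite{GJS}. The matrix
\[ A=\begin{bmatrix}I&0&e\\ \Lambda&I&0\\ 0&-\sigma^{-1}e^T&1\end{bmatrix} \]
of order $2m+1$ satisfies (\ref{form}) with $\nu=1$. Its principal minors which avoid the last index equal $1$. By a Schur complement, the others are $1-\sigma^{-1}b^T\Lambda a$, where $a,b\in\{0,1\}^m$ indicate the indices chosen in the first two blocks. Since $\Lambda$ is positive semidefinite, $b^T\Lambda a\le\max\{a^T\Lambda a,b^T\Lambda b\}$, with equality for $a=b$. Also, $a^T\Lambda a$ is the size of the cut defined by $a$. Thus $A$ is a $P$-matrix if and only if every cut has fewer than $\sigma$ edges. Lemma \ref{lem5} completes the reduction.

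(b) Take a Boolean formula in conjunctive normal form with variables $X_1,\dots,X_m$, and let $0<\delta<1$. For $s\ge0$ put
\[ z_1=\min\{1,s/\delta\},\qquad z_{j+1}=|2z_j-1|,\quad j=1,\dots,m. \]
Give the literal $X_j$ the value $z_j-\frac12$, and its negation the value $\frac12-z_j$. Let $\varphi(s)$ be the minimum, over the clauses, of the largest value of a literal in the clause. The function
\[ F(s)=\min\bigl\{1,(1-2^{m+1}\varphi(s))_+\bigr\} \]
maps $[0,\infty)$ into $[0,1]$. It is computed by a linear circuit whose number of gates does not depend on $\delta$.

If $\varphi(s)>0$, then setting $X_j$ true exactly when $z_j>\frac12$ satisfies the formula. So $F\equiv1$ for an unsatisfiable formula. Given a satisfying assignment, put $z_{m+1}=\frac12$ and $z_j=(1\pm z_{j+1})/2$ for $j=m,\dots,1$, with the plus sign when $X_j$ is true. These numbers obey the recursion above for $s_0=\delta z_1\le\delta$. By backward induction, $\min\{z_j,1-z_j\}\ge2^{j-m-2}$. Hence
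\[ |z_j-\tfrac12|=z_{j+1}/2\ge2^{-m-1},\qquad j=1,\dots,m. \]
Thus $\varphi(s_0)\ge2^{-m-1}$ and $F(s_0)=0$. Since $F(0)\ge0$, the function $F$ has a fixed point in $[0,\delta]$.

Apply Lemma \ref{lem6} with $\nu=1$. The order $n$ does not depend on $\delta$, so we may choose $\delta=2^{-n^c-1}$. Let $\alpha\ge1$ be the largest absolute value of an entry of $A$ or $q$. A solution $y$ satisfies $y_i\le\alpha(1+y_1+\dots+y_{i-1})$ for all $i$, and therefore $y_i\le(1+\alpha)^n$. Apply Lemma \ref{lem5} with
\[ \varepsilon=\min\{1/(4n\alpha),\ \delta(1+\alpha)^{-n}\}. \]
The construction takes polynomial time. Every solution $x^*=\Delta y$ of LCP$(M,\Delta q)$ has $x_1^*=y_1$ and $0\le x_i^*\le\delta$ for $i\ge2$. The distance from $0$ to the solution set is therefore $1$ if the formula is unsatisfiable, and at most $\delta$ otherwise. In the first case $E\ge1$, and in the second $E\le\frac12$.

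(c) A solution is certified by its support, which can be checked by linear programming. For hardness, take $F$ from (b) with $\delta=\frac12$. Keep (\ref{gates}), but replace (\ref{close}) by
\[ y_1=(y_n)_+,\qquad y_n=(y_1+g_1)_+. \]
Since $y_1\ge0$ and $g_1=F(y_1)\ge0$, this system is solvable exactly when $F$ has a zero, that is, when the formula is satisfiable. Its matrix is $T-e_1e_n^T$ with $T$ unit lower triangular. Lemma \ref{lem5} with $\nu=0$ gives $\Delta T\Delta^{-1}=B^++C_1$ with $\rank C_1\le1$. So the equivalent scaled problem has the matrix $B^++(C_1-\varepsilon^{1-n}e_1e_n^T)$, which is of the required form.
\end{proof}

The matrices constructed for Theorems \ref{main3} and \ref{main4} have entries of polynomial encoding length but of exponential magnitude. Theorem \ref{main3} makes no claim under the promise that $M$ is a $P$-matrix.

\begin{example}\label{ex2}
Let $q=-7e$, $N_1=\{1,2\}$, $N_2=\{3,4\}$ and
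\[ M=\begin{bmatrix}2&-1&3&3\\0&2&2&3\\3&3&2&-1\\2&3&0&2\end{bmatrix}. \]
The principal minor on $\{1,3\}$ is $-5$. So $\kappa(M)=\infty$, and neither (\ref{cx}) nor Theorem \ref{ldl} gives a bound for $M$. The splitting (\ref{dec}) is $M=B^++UV^T$ with
\[ B^+=\begin{bmatrix}2&-1&0&0\\0&2&-1&0\\0&0&2&-1\\-1&0&0&2\end{bmatrix},\qquad
U=\begin{bmatrix}0&3\\0&3\\3&0\\3&0\end{bmatrix},\qquad
V=\begin{bmatrix}1&0\\1&0\\0&1\\0&1\end{bmatrix}. \]
Thus $M$ is a $2$-fold $B$-Nekrasov matrix, and $\beta(B^+)=2$. For $t_1,t_2\le\frac73$,
\[ \Phi(t)=\tfrac75\,[\,2t_1+3t_2-10,\ 3t_1+2t_2-10\,]^T. \]
Take $x=[1.02,1,1,0.99]^T$ and $\rho=0.03$. Then $\|r(x)\|_\infty=0.07$, $V^Tx=[2.02,1.99]^T$ and $\omega(\Phi,K)=-1$. Theorem \ref{main2} certifies a solution $x^*$ with
\[ \|x-x^*\|_\infty\le2(0.07+3\cdot0.03)=0.32. \]
Here $x^*=e$, and the true error is $0.02$.
\end{example}

\begin{example}\label{ex3}
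Let $n\ge3$, and let $F$ be the $(n-2)$-fold iterate of $s\mapsto|2s-1|$. Its circuit has $n-2$ maximum gates. It has $2^{n-2}$ affine branches, each mapping onto $[0,1]$ and containing exactly one fixed point. These points are distinct, because $F$ takes the value $0$ or $1$ at every interior breakpoint.

Lemmas \ref{lem5} and \ref{lem6} give a $2$-fold $B$-Nekrasov matrix $M$ of order $n$ and a vector $q$ for which LCP$(M,q)$ has exactly $2^{n-2}$ solutions. Their supports are distinct, since two solutions with the same support are joined by a segment of solutions. So $\xi(q+Ut)$ has at least $2^{n-2}$ different supports as $t$ ranges over the plane, although it has at most $2n+1$ pieces on any segment. The algorithm of Theorem \ref{main1} finds a solution after examining $O(n\log n)$ segments.
\end{example}

\end{document}
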